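# Learning Heterogeneous Collections Without Maps: Smoothed Template Recovery Using Spectral Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study collections in which every object is a noisy, randomly relabeled and possibly partial copy of one of $k$ unknown templates. The templates are weighted graphs on $m$ points. They are arbitrary, apart from a slight random perturbation. We give a spectral algorithm that recovers all templates in time $m^{O(\log m/\log\log m)}$, even when the perturbation is polynomially small and the noise is polynomially large. For unweighted graphs, $m^{\delta}$ random flips per point suffice, for any $\delta>0$. The exponent is optimal up to a constant factor, and without the perturbation exponentially many objects can be necessary. When a constant fraction of the pairs is perturbed, objects with only $O(\sqrt{\log m})$ points suffice. In particular, almost every graph is determined by its induced subgraphs on $O(\sqrt{\log m})$ vertices, and this order is optimal.

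## 1. Introduction

A recurring goal in geometry processing, vision and network analysis is to extract the structure shared by a collection of objects. The usual route passes through maps. One matches pairs of objects, makes the matches consistent, and merges the matched points into a latent template. For collections with several categories, the SMAC algorithm of Bajaj et al. (2018) obtains both the clusters and the consistent maps from one spectral decomposition.

The guarantees for SMAC assume that the input maps have independent errors and that enough of them are correct. In applications, however, the noise is in the objects, and the maps have to be computed from them. This is a quadratic assignment problem. At high noise it cannot be solved at all, however many objects are available. It is therefore unclear whether a large heterogeneous collection can reveal its shared structure, at reasonable cost, once maps are out of reach.

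In this paper we show that it can. The algorithm computes no maps, and the templates need not resemble random graphs. They may be chosen adversarially and may be nearly identical to each other. We only ask that they be slightly perturbed, in the sense of smoothed analysis (Spielman & Teng, 2004).

### 1.1. Motivating Example

Let the template be either one cycle on $m$ points or two cycles on $m/2$ points. Each object is a relabeled adjacency matrix plus Gaussian noise of standard deviation $m^2$. Telling the two cases apart takes $m^{\Omega(m)}$ objects (Proposition 3.4).

Now lower each template entry by $m^{-100}$ with probability $1/2$. This change is undetectable in any single object. Nevertheless, the whole template can now be recovered in time $m^{O(\log m/\log\log m)}$. The same holds for a mixture of up to $m$ arbitrary graphs perturbed in this way.

### 1.2. Approach Overview

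We describe each point by weighted counts of small rooted patterns. Sums of products of these descriptors do not depend on the labeling, so they can be estimated by averaging over objects. If the descriptors of all template points are linearly independent, a spectral decomposition of these averages returns the templates.

The main difficulty is to prove robust linear independence. Every descriptor depends on nearly all entries of its template, and the adversarial part of those entries dominates the random part. We pack many pattern copies into the perturbed pairs so that no accidental copy appears. Taking one difference for each edge of a pattern then cancels the adversarial part exactly and leaves independent monomials. The resulting small-ball bound is strong enough for a union bound over all linear relations.

### 1.3. Related Works

Joint clustering and synchronization (Bajaj et al., 2018; Fan et al., 2021) takes maps as input. Efficient algorithms for computing maps between random graphs are known at constant correlation (Ding & Li, 2022; Mao et al., 2023). At small enough correlation, accurate alignment is impossible for any number of graphs (Even & Ganassali, 2025). McGregor & Sengupta (2024) reconstruct a single uniformly random graph from noisy subgraphs that are large enough to be aligned. They also prove an exponential lower bound for arbitrary graphs.

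Our problem is heterogeneous orbit recovery over the symmetric group. For a fixed group, Bandeira et al. (2023) express the sample complexity through the degrees of invariant polynomials. Algorithms are known for cyclic shifts (Perry et al., 2019) and, in a smoothed model, for $SO(3)$ (Liu & Moitra, 2021). For vertex permutations, we know of no earlier subexponential-time guarantee for smoothed templates at noise levels that rule out alignment.

In graph reconstruction, Müller (1976) showed that subgraphs on slightly more than $m/2$ vertices determine almost every graph. Farhadian (2020) reduced this to $3\log_2 m$. Corollary 4.2 gives the correct order, $\sqrt{\log m}$.

Several tools are borrowed. Recovering a weighted graph from its algebra of rooted counts goes back to Lovász (2006) and Freedman et al. (2007). Step II is the standard simultaneous diagonalization method (Leurgans et al., 1993; Anandkumar et al., 2014). The decoupling inequality is used as in Costello et al. (2006). Packings with few accidental copies are familiar from property testing (Alon, 2002). Nets at several scales appear in Rudelson & Vershynin (2008) and, for matrices with polynomial entries, in Bhaskara et al. (2024). The new ingredient is the conditioning bound, Theorem 3.2.

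### 1.4. Mathematical Notation

We write $[m]=\{1,\dots,m\}$ and $(m)_t=m(m-1)\cdots(m-t+1)$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_{\mathcal F}$ is the Frobenius norm. For a matrix $F$, we set $s_{\min}(F)=\min_{\|x\|=1}\|F^Tx\|$. Graphs are identified with their adjacency matrices. Throughout, $m$ is sufficiently large. Implicit constants depend only on the constants $\delta,g,\nu$ of Section 3.1.

## 2. Algorithm

We first treat complete objects. Section 4 covers partial ones.

The templates $A_1,\dots,A_k\in[-1,1]^{m\times m}$ are symmetric with zero diagonal. Their number $k\le m$ and their weights $w_c$ are unknown. The weights sum to one and are at least a known value $w_{\min}$.

The objects $S_1,\dots,S_n$ are drawn independently. For each object $S$, choose a cluster $c$ with probability $w_c$ and a uniform permutation $\pi$. Given these, the entries $S(u,v)$, $u<v$, are independent noisy readings of $a=A_c(\pi(u),\pi(v))$. We assume that there are known functions $h_1,h_2,h_3$ and a number $K\ge1$ with

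$$E\,h_j(S(u,v))=a^j,\qquad E\,h_j(S(u,v))^2\le K^2,\qquad j=1,2,3. \tag{1}$$

Two examples are:

- **Gaussian noise** of variance $\tau^2$. Take $y$, $y^2-\tau^2$ and $y^3-3\tau^2y$, with $K=O(1+\tau^3)$.
- **Binary noise** on unweighted graphs. If edges are reported with probability $p_1$ and non-edges with probability $p_0$, take $h_j(y)=(y-p_0)/(p_1-p_0)$, with $K=1/|p_1-p_0|$.

> **Algorithm 1** Template recovery
>
> **Input:** Objects $S_1,\dots,S_n$.
>
> **Output:** Templates and their weights.
>
> 1. Estimate the five moments (4).
> 2. Whiten with the second moment, and diagonalize a random slice of the third.
> 3. Read off the templates and weights using (5).

### 2.1. Step I: Estimate invariant moments

Fix integers $b\ge2$, $q\ge1$ and $g\ge1$. A *pattern* is built in three steps.

1. Take a bipartite graph with two sides of size $b$, consisting of a fixed Hamiltonian path and $q$ further edges.
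2. Add a root $o$ adjacent to all $2b$ vertices. The result is the *skeleton*.
3. Replace each skeleton edge by a path of $g$ edges, called a *thread*.

A pattern has $\ell=g(4b-1+q)$ edges and some number $r\le\ell$ of vertices. If $g=1$, then $r=2b+1$. The root is the unique vertex of maximum degree, and the other skeleton vertices are those at distance exactly $g$ from it. So a pattern determines its bipartite graph up to isomorphism, and the number of non-isomorphic patterns is at least

$$\binom{(b-1)^2}{q}\Big/(2b)!\ \ge\ \Big(\frac{(b-1)^2}{q}\Big)^q(2b)^{-2b}. \tag{2}$$

We will choose $b,q$ so that this is at least $D=m^5$. Fix a family $\mathcal H$ of $D$ non-isomorphic patterns. Exhaustive search finds one in time $m^{O(r)}$.

The *descriptor* $f(A,v)\in\mathbb R^D$ of a point $v$ has coordinates

$$f_H(A,v)=\sum_{\substack{\varphi:V(H)\to[m]\text{ injective}\\ \varphi(o)=v}}\ \prod_{yz\in E(H)}A(\varphi(y),\varphi(z)),\qquad H\in\mathcal H. \tag{3}$$

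Let $F(A)\in\mathbb R^{m\times D}$ have these descriptors as rows. Define

$$\begin{aligned}M_j(A)&=\sum_v f(A,v)^{\otimes j}\quad(j=1,2,3),\\ M_4(A)&=F(A)^TAF(A),\qquad M_5(A)=F(A)^T\mathbf 1\mathbf 1^TF(A),\end{aligned} \tag{4}$$

and put $M_j=\sum_cw_cM_j(A_c)$.

Each entry of $M_j(A)$ is a sum over tuples of at most three injections. Each summand is a monomial $\prod_eA(e)^{j_e}$ with $1\le j_e\le3$. We replace it by $\prod_eh_{j_e}(S(e))$ and average over the objects. This gives the estimate $\hat M_j$, at a cost of $m^{O(r)}$ arithmetic operations per object.

### 2.2. Step II: Extract the templates

Let $\eta$ be the bound in Theorem 3.2. Put $\lambda=w_{\min}\eta^2$ and $\Delta=\eta/m^5$. Define $\psi(x)=x^{-1/2}$ for $x\ge\lambda$, and $\psi(x)=\lambda^{-3/2}\max(x,0)$ otherwise. Set $\hat W=\psi(\hat M_2)$.

Draw $\xi\sim N(0,I_D)$, and let $\hat M_3(\xi)$ be the contraction of $\hat M_3$ with $\xi$. Collect the unit eigenvectors of $\hat W\hat M_3(\xi)\hat W$ whose eigenvalues have magnitude at least $\Delta/2$ as the columns of $U$. Choose their signs so that $U^T\hat W\hat M_1\ge0$. Compute

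$$\hat A=U^T\hat W\hat M_4\hat WU,\qquad \hat B=U^T\hat W\hat M_5\hat WU,\qquad \hat a=U^T\hat W\hat M_1. \tag{5}$$

Put indices $z,z'$ in the same group when $\hat B_{zz'}>1/2$. For each group, output the corresponding diagonal block of $\hat A$, with weight $\hat a_z^2$ for any $z$ in the group.

## 3. Analysis

Section 3.1 describes the smoothed model and Section 3.2 states the guarantees. Proofs are in the supplemental material.

### 3.1. Model for Analysis

Fix constants $\delta,\nu\in(0,1]$ and an integer $g\ge1$. Let $m^{-\log m}\le\sigma\le1$.

**Template model.** The entries $A_c(e)$ are independent over clusters $c$ and unordered pairs $e$. Their laws on $[-1,1]$ are arbitrary and unknown, and may be point masses. A pair $e$ is *free* in template $c$ if two independent copies of $A_c(e)$ differ by at least $\sigma$ with probability at least $\nu$.

**Model for the free pairs.** We assume that the free pairs of each template form a $(\delta,g)$-*mixing* graph. This means that there is a symmetric nonnegative $m\times m$ matrix $P$, with off-diagonal entries supported on the graph, such that for all $u,v$,

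$$P_{uv}\le m^{-\delta},\qquad \sum_{v'}P_{uv'}\le2,\qquad \frac1{2m}\le(P^g)_{uv}\le\frac2m. \tag{6}$$

**Remark 1.** If all pairs are free, take $P=\mathbf 1\mathbf 1^T/m$ and $\delta=g=1$. This covers arbitrary weighted graphs with random perturbations of size $\sigma$. It also covers arbitrary graphs whose pairs are flipped with a constant probability.

Now suppose pairs are flipped with probability $p\in[m^{-1+\delta},1/2]$. Equivalently, pairs are selected with probability $2p$ and then redrawn by fair coins. Condition on the selected pairs. By Lemma C.1, with high probability the model holds with $\sigma=1$, $\nu=1/2$ and $g=\lceil3/\delta\rceil$.

### 3.2. Template and Cluster Recovery

We say that Algorithm 1 has *accuracy* $\varepsilon$ if it outputs exactly $k$ templates, and all entries and weights are correct to within $\varepsilon$ after reordering the templates and relabeling their points.

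**Theorem 3.1. (Template Recovery)** *There is a constant $C$ with the following property. Let $0<\varepsilon\le1/4$. Under the model of Section 3.1, and with suitable $b,q$, Algorithm 1 has accuracy $\varepsilon$ with probability at least $1-3/m$. The number of objects and the running time are at most*

$$\text{(a)}\qquad (mK/\sigma)^{C\log m/\log\log m}\,(\varepsilon w_{\min})^{-C}.$$

*If all pairs are free, the same holds with the bound*

$$\text{(b)}\qquad m^{C\sqrt{\log m}}\,(K/\sigma)^{C\log m}\,(\varepsilon w_{\min})^{-C}.$$

Unweighted templates are recovered exactly by rounding. For fixed $\varepsilon$ and $w_{\min}\ge m^{-O(1)}$, bound (b) is $m^{O(\sqrt{\log m})}$ as long as $K/\sigma\le\exp(\sqrt{\log m})$.

The theorem rests on the following bound. Let $F\in\mathbb R^{km\times D}$ stack $F(A_1),\dots,F(A_k)$.

**Theorem 3.2. (Conditioning)** *There are constants $c_0,C_0>0$ such that, if $\ell\le c_0\log m$, then with probability at least $1-\exp(-m^{c_0})$,*

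$$s_{\min}(F)\ \ge\ \eta:=(\sigma^\ell m^{-r})^{C_0}.$$

For mapping and clustering, the collection is therefore as useful as the templates themselves.

**Corollary 3.3. (Mapping and Clustering)** *Let the templates be unweighted. Consider any procedure that clusters and matches the objects when given the templates, in random order and with random labels. It can be run without being given them. Its running time increases by the bound in Theorem 3.1, and its failure probability by at most $3/m$, provided the collection has the size required there.*

**Remark 2.** Algorithm 1 does not itself match individual objects, which may be impossible at these noise levels. Whenever objects can be matched to known templates, Corollary 3.3 applies. Composing those matches gives cycle-consistent intra-cluster maps.

Standard moment matching (cf. Bandeira et al., 2023) shows that the exponent in (a) is optimal up to a constant, and that the perturbation is needed.

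**Proposition 3.4.** *Let $k=1$, and let the noise be Gaussian with $\tau\ge m^2$.*

1. *If the template is a uniformly random graph and $n\le\tau^{\log m/(20\log\log m)}$, every algorithm recovers it up to isomorphism with probability $o(1)$.*
2. *For even $m$, distinguishing one $m$-cycle from two $(m/2)$-cycles with constant advantage requires $\Omega(m^{m/2-1})$ objects.*

In the setting of part 1, bound (a) equals $\tau^{O(\log m/\log\log m)}$. The running time is thus polynomial in the smallest number of objects that any method needs.

## 4. Partial Objects

Now let object $i$ contain only $m_i$ points. Its permutation is replaced by a uniform injection $[m_i]\to[m]$, and $m$ is known. Only Step I changes: the term of a tuple that covers $t$ points is multiplied by $(m)_t/(m_i)_t$.

**Theorem 4.1.** *For a suitable constant $C$, Theorem 3.1(a) remains true if all $m_i\ge C\log m/\log\log m$, and Theorem 3.1(b) remains true if all $m_i\ge C\sqrt{\log m}$.*

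The *$t$-deck* of a graph is the multiset of isomorphism types of its induced subgraphs on $t$ vertices.

**Corollary 4.2.** *Fix $p\in(0,1/2]$. Take any graph on $m$ vertices and flip each pair independently with probability $p$. With high probability, the result is determined among all $m$-vertex graphs by its $t$-deck, for some $t=O_p(\sqrt{\log m})$. For $t\le\sqrt{\log_2m}$, almost no graph is determined by its $t$-deck.*

## 5. Conclusions

The templates of a heterogeneous collection can be learned without maps, in quasi-polynomial time with an exponent of optimal order. The algorithm is not practical in its present form. We leave open whether polynomial time is possible at constant noise and perturbation levels, and what happens with only polylogarithmically many flips per point.

---

# Supplemental Material

## A. Organization of the Supplemental Material

Section B analyzes Step II for fixed templates. Section C proves Theorem 3.2. Section D combines these results to prove the recovery guarantees. Section E proves the lower bounds.

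## B. Stability of the Decomposition in the Deterministic Setting

Index the rows $f_z$ of $F$ by the template points $z=(c,v)$, and write $w_z=w_c$.

**Lemma B.1.** *Suppose that $s_{\min}(F)\ge\eta$, and that the numbers $\langle\xi,f_z\rangle$ are at distance at least $\Delta$ from each other and from zero. Let $\Gamma$ be an upper bound for $m$, $1/\lambda$, $1/\Delta$ and the Frobenius norms of $M_1,M_2,M_3(\xi),M_4,M_5$. If each of these five moments is estimated with Frobenius error at most*

$$\varepsilon_0=\frac{\varepsilon w_{\min}}{100\,\Gamma^5},$$

*then Step II has accuracy $\varepsilon$. With exact moments its output is exact.*

*Proof.* **Exact moments.** Put $a=(\sqrt{w_z})_z$ and $Y=\operatorname{diag}(a)F$. Let $\mathbf A$ be block diagonal with blocks $A_c$, and let $\mathbf B$ be block diagonal with blocks $\mathbf 1\mathbf 1^T$. Then

$$M_1=Y^Ta,\qquad M_2=Y^TY,\qquad M_3(\xi)=Y^T\operatorname{diag}(\langle\xi,f_z\rangle)Y,$$
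$$M_4=Y^T\mathbf AY,\qquad M_5=Y^T\mathbf BY.$$

The nonzero eigenvalues of $M_2$ are at least $\lambda$. So $W=\psi(M_2)$ is the square root of its pseudoinverse. Since $Y$ has full row rank, $O=YW$ has orthonormal rows. Moreover,

$$WM_3(\xi)W=O^T\operatorname{diag}(\langle\xi,f_z\rangle)\,O.$$

The selected eigenvectors are therefore the rows of $O$, up to order and sign. The signs are fixed correctly because $OWM_1=a>0$. Hence (5) returns $\mathbf A$, $\mathbf B$ and $a$, up to a common permutation.

**Perturbed moments.** For symmetric matrices $X,X'$ with eigenpairs $(\alpha_i,x_i)$ and $(\alpha'_j,x'_j)$,

$$\|\psi(X)-\psi(X')\|_{\mathcal F}^2=\sum_{i,j}\big(\psi(\alpha_i)-\psi(\alpha'_j)\big)^2\langle x_i,x'_j\rangle^2.$$

The function $\psi$ is $\lambda^{-3/2}$-Lipschitz, so $\|\hat W-W\|\le\Gamma^{3/2}\varepsilon_0$. Also $\|W\|,\|\hat W\|\le\Gamma^{1/2}$. It follows that each of $WM_1$, $WM_3(\xi)W$, $WM_4W$ and $WM_5W$ is estimated within $3\Gamma^3\varepsilon_0\le\Delta/4$.

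By Weyl's inequality, exactly $km$ eigenvectors are selected. A perturbation of norm $\rho$ moves a unit eigenvector with eigengap $\Delta$ by at most $2^{3/2}\rho/\Delta$, up to sign (Yu et al., 2015). Here this is at most $9\Gamma^4\varepsilon_0$.

The norms of $WM_1$, $WM_4W$ and $WM_5W$ are at most $m$. So, with the correct signs, every entry in (5) has error at most

$$3\Gamma^3\varepsilon_0+18m\Gamma^4\varepsilon_0\le21\Gamma^5\varepsilon_0\le\varepsilon w_{\min}/4.$$

Thus the algorithm chooses the correct signs and groups, and all entries and weights are within $\varepsilon$. ∎

## C. Conditioning in the Smoothed Model

### C.1. Key Lemmas

Set

$$\kappa=\frac{\delta}{7g},\qquad J=\lceil m^\kappa\rceil,\qquad c_0=\frac{\kappa}{8\log(100/\nu)}.$$

The assumption $\ell\le c_0\log m$ gives

$$(100/\nu)^\ell\le m^{\kappa/8}. \tag{7}$$

The first lemma is needed only for Remark 1.

**Lemma C.1. (Random graphs are mixing)** *If $m^\delta\le d\le m$ and $g=\lceil3/\delta\rceil$, then $G(m,d/m)$ is $(\delta,g)$-mixing with probability $1-O(m^{-3})$.*

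**Lemma C.2. (Packing)** *Let $\mathcal G$ be $(\delta,g)$-mixing, and let patterns $H_{v,j}\in\mathcal H$ be given for $v\in[m]$, $j\in[J]$. Then $\mathcal G$ contains edge-disjoint copies $Q_{v,j}$ of $H_{v,j}$, rooted at $v$, such that every subgraph of their union that is isomorphic to a pattern is one of the $Q_{v,j}$.*

**Lemma C.3. (Small-ball bound)** *Let $A$ be one template. Let $V\subset\mathbb R^D$ be a fixed subspace of dimension at most $m^2$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Put $\omega=\sigma^\ell2^{-\ell-1}$. If a fixed $x\in\mathbb R^m$ has at least $s$ coordinates of magnitude at least $\theta>0$, then*

$$\Pr\big[\|\Pi F(A)^Tx\|\le\theta\omega\big]\le\exp(-s\,m^{7\kappa/8}).$$

### C.2. Proof of Lemma C.1

Let $P$ be the adjacency matrix divided by $d$. Write $P=R+N$ with $R=\mathbf 1\mathbf 1^T/m$. With probability $1-O(m^{-3})$, two facts hold. All degrees are $(1+o(1))d$, by Chernoff's bound. Also $\|N\|=O(d^{-1/2})$, since the adjacency matrix is within $O(\sqrt d)$ of its mean in spectral norm (Lei & Rinaldo, 2015, Theorem 5.2).

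The first two conditions in (6) follow. Moreover $\|N\mathbf 1\|_\infty=o(1)$, and the absolute row sums of $N$ are at most 3. Hence $\|N^i\mathbf 1\|_\infty=o(1)$ for $1\le i\le g$.

Expand $(R+N)^g$ into words. The word $R^g$ equals $R$. The word $N^g$ has entries $O(d^{-g/2})=o(1/m)$. Every other word equals $\gamma N^iRN^j$ for a scalar $|\gamma|\le1$, where either $i+j\ge1$ or $\gamma=o(1)$. Its entries are $\gamma(N^i\mathbf 1)_u(N^j\mathbf 1)_v/m=o(1/m)$. Thus $(P^g)_{uv}=(1+o(1))/m$. ∎

### C.3. Proof of Lemma C.2

**A random embedding.** Fix a pattern $H$ and a point $v$. Let $\mu$ be the law on maps $\varphi:V(H)\to[m]$ with $\varphi(o)=v$ that is proportional to $\prod_{yz\in E(H)}P_{\varphi(y)\varphi(z)}$. There are $\ell_0=\ell/g$ threads. Summing over their interior vertices and using (6) shows that the normalizing constant is at least $m^{2b}(2m)^{-\ell_0}$.

Any two skeleton edges lie in a common spanning tree of the skeleton. So any two vertices $y,z$ of $H$ lie in a tree $T$ formed by $2b$ threads that span the skeleton. Summing out the other threads gives the marginal bound

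$$\mu(\varphi|_T)\le\frac{(2/m)^{\ell_0-2b}}{m^{2b}(2m)^{-\ell_0}}\prod_{y'z'\in E(T)}P_{\varphi(y')\varphi(z')}\le4^\ell\prod_{y'z'\in E(T)}P_{\varphi(y')\varphi(z')}.$$

Summing out a leaf of $T$ costs a factor of at most 2. Removing all vertices off the path from $o$ to $y$ gives, for each point $u$,

$$\mu[\varphi(y)=u]\le8^\ell\sum_{h=0}^\ell(P^h)_{vu}. \tag{8}$$

Next, let $\sim$ be a symmetric relation on $[m]$ in which each point is related to at most $\beta$ points. Take $y\ne z$, named so that $z$ is not an ancestor of $y$ in $T$. Sum out the proper descendants of $z$. Then sum over the at most $\beta$ values $\varphi(z)\sim\varphi(y)$, and finally over the remaining vertices. This gives

$$\mu[\varphi(y)\sim\varphi(z)]\le8^\ell\beta m^{-\delta}. \tag{9}$$

**The construction.** We place the $mJ$ copies one at a time, and abort if some point lies in more than $m^{2\kappa}$ of them. At each step, write $u\sim u'$ if $u,u'$ are at distance at most $3g$ in the union of the earlier copies. This includes the case $u=u'$.

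That union has maximum degree at most $\ell m^{2\kappa}$, so we may take $\beta=2(\ell m^{2\kappa})^{3g}$. By (7) and (9), the $\mu$-probability that two distinct pattern vertices have related images is at most

$$r^2\,8^\ell\beta m^{-\delta}\le m^{\kappa/8+6g\kappa-\delta+o(1)}=o(1).$$

We draw the next copy from $\mu$, conditioned on this not happening. The resulting map is injective, and its edges lie in $\mathcal G$.

The conditioning at most doubles each probability. By (8) and the bound $\sum_v(P^h)_{vu}\le2^h$, the conditional probabilities that successive copies contain $u$ have deterministic upper bounds with total at most

$$2J\,r\,8^\ell2^{\ell+1}\le100^\ell m^\kappa\le m^{9\kappa/8}.$$

So the number $L_u$ of copies containing $u$ satisfies $E\exp(L_u)\le\exp(2m^{9\kappa/8})$. The probability of aborting is at most $m\exp(2m^{9\kappa/8}-m^{2\kappa})<1$. Fix an outcome that does not abort.

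**No accidental copies.** The copies are edge-disjoint, because the endpoints of an earlier edge are related.

We claim that every cycle of length at most $3g$ in the union lies in one copy. Consider the last copy that contributes an edge to the cycle. If the cycle also uses earlier edges, a maximal arc of them joins two distinct vertices of that copy. These vertices are related, which the construction excludes.

Now take any subgraph of the union that is isomorphic to a pattern. Each edge $yz$ of its bipartite graph gives a $3g$-cycle, formed by the threads $oy$, $yz$ and $zo$. These cycles cover the subgraph, and each lies in one copy. The cycles of adjacent bipartite edges share a thread, so they lie in the same copy. The bipartite graph is connected, so the whole subgraph lies in one $Q_{v,j}$. Both have $\ell$ edges, so they are equal. ∎

### C.4. Proof of Lemma C.3

**Choice of patterns.** The projection $I-\Pi$ has trace at most $m^2$. Since $mJ\le m^2$, its $mJ$ smallest diagonal entries sum to at most $m^4/D\le1/2$. Name the corresponding patterns $H_{v,j}$. The norm of a positive semidefinite matrix is at most its trace. Hence every vector $y$ supported on these coordinates satisfies

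$$\|\Pi y\|^2\ge\|y\|^2/2. \tag{10}$$

Apply Lemma C.2 to these patterns and the graph of free pairs. Number the edges of each $Q_{v,j}$ from $1$ to $\ell$, and let $E_i$ be the set of all edges numbered $i$. Condition on the entries of $A$ outside $E_1\cup\dots\cup E_\ell$.

**Decoupling.** Let $A'$ be an independent copy of the remaining entries. For $I\subseteq[\ell]$, let $A^I$ agree with $A'$ on $\bigcup_{i\in I}E_i$ and with $A$ elsewhere. Put $G(A)=F(A)^Tx$, and let $\rho$ be the conditional probability that $\|\Pi G(A)\|\le\theta\omega$. Applying the Cauchy–Schwarz inequality once for each of the independent blocks $E_i$ gives

$$\rho^{2^\ell}\le\Pr\big[\|\Pi G(A^I)\|\le\theta\omega\ \text{ for all }I\subseteq[\ell]\big]. \tag{11}$$

**The alternating sum.** Let $y=\sum_I(-1)^{|I|}G(A^I)$. Each monomial in (3) is a product of $\ell$ distinct entries. It cancels in $y$ unless it meets every $E_i$. In that case it has exactly one edge in each $E_i$, and it contributes $\prod_e(A(e)-A'(e))$.

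The edges of a surviving monomial form a pattern inside the union of the copies. By Lemma C.2 they form some $Q_{v,j}$. The injection $\varphi$ is then an isomorphism onto $Q_{v,j}$. It sends $o$ to $v$, the unique vertex of maximum degree. The patterns are pairwise non-isomorphic, so $y$ is supported on the chosen coordinates, and

$$y_{H_{v,j}}=|\operatorname{Aut}(H_{v,j})|\;x_v\,d_{v,j},\qquad d_{v,j}=\prod_{e\in E(Q_{v,j})}\big(A(e)-A'(e)\big). \tag{12}$$

On the event in (11), inequality (10) gives $\|y\|\le\sqrt2\cdot2^\ell\theta\omega<\theta\sigma^\ell$. By (12), we then have $|d_{v,j}|<\sigma^\ell$ whenever $|x_v|\ge\theta$. There are at least $sJ$ such pairs $(v,j)$.

The $d_{v,j}$ are independent, because the copies are edge-disjoint. Their edges are free, so each $d_{v,j}$ has magnitude at least $\sigma^\ell$ with probability at least $\nu^\ell$. Therefore $\rho^{2^\ell}\le(1-\nu^\ell)^{sJ}$. By (7),

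$$\rho\le\exp\big(-sJ(\nu/2)^\ell\big)\le\exp(-s\,m^{7\kappa/8}).$$

Averaging over the conditioned entries completes the proof. ∎

### C.5. Proof of Theorem 3.2

Fix $c$ and condition on all other templates. Let $V$ be the span of their descriptors, and let $\Pi_c$ project onto $V^\perp$. Write $F_c=F(A_c)$. Its entries have magnitude at most $m^{r-1}$, so $\|F_c\|\le m^{r+2}$.

Put $i_*=\lceil2/\kappa\rceil$, and define the scales

$$\theta_0=m^{-1/2},\qquad\theta_{i+1}=\frac{\theta_i\,\omega}{2m^{r+3}}.$$

Since $2^\ell\le m$, we have $\theta_{i_*}\ge(\sigma^\ell m^{-r})^{O(1)}$. In particular, $\log(1/\theta_{i_*})=O(\log^3m)$.

For $0\le i<i_*$ and $1\le s\le m$, let $\mathcal N_{i,s}$ be the set of vectors in $(\theta_{i+1}\mathbb Z\cap[-2,2])^m$ that have

- at most $sm^{\kappa/2}$ nonzero coordinates, and
- at least $s$ coordinates of magnitude at least $\theta_i$.

Then

$$|\mathcal N_{i,s}|\le(5m/\theta_{i+1})^{sm^{\kappa/2}}\le\exp(s\,m^{5\kappa/8}).$$

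Apply Lemma C.3 and take a union bound over these vectors and over $i,s,c$. With probability at least $1-\exp(-m^{\kappa/2})$,

$$\|\Pi_cF_c^Tx'\|>\theta_i\omega\qquad\text{for all }c,i,s\text{ and all }x'\in\mathcal N_{i,s}. \tag{13}$$

Assume (13), and let $x\in\mathbb R^m$ be a unit vector. Let $s_i$ count its coordinates of magnitude at least $\theta_i$. Since $1\le s_0\le\dots\le s_{i_*}\le m$, some $i<i_*$ satisfies $s_{i+1}\le m^{\kappa/2}s_i$.

Set the coordinates of magnitude below $\theta_{i+1}$ to zero. Round the others away from zero to multiples of $\theta_{i+1}$. This gives $x'\in\mathcal N_{i,s_i}$ with $\|x-x'\|\le\sqrt m\,\theta_{i+1}$. Hence

$$\|\Pi_cF_c^Tx\|\ge\theta_i\omega-m^{r+3}\theta_{i+1}=\theta_i\omega/2\ge\theta_{i_*}.$$

Finally, let $(x_1,\dots,x_k)\in\mathbb R^{km}$ be a unit vector. Some block has $\|x_c\|\ge m^{-1/2}$. The projection $\Pi_c$ annihilates the contributions of all other blocks, so

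$$\Big\|\sum_{c'}F_{c'}^Tx_{c'}\Big\|\ge\|\Pi_cF_c^Tx_c\|\ge\frac{\theta_{i_*}}{\sqrt m}\ge(\sigma^\ell m^{-r})^{C_0}$$

for a suitable constant $C_0$. As $c_0\le\kappa/2$, the theorem follows. ∎

## D. Proof of the Recovery Guarantees

### D.1. Proof of Theorems 3.1 and 4.1

We assume only that every object has $m_i\ge3r$ points. This includes complete objects.

**Estimation.** Fix the templates. A tuple of injections in (4) covers $t\le3r$ template points. All of them appear in object $i$ with probability $(m_i)_t/(m)_t\ge m^{-3r}$. Given that they appear, independence and (1) show that $\prod_eh_{j_e}(S(e))$ is unbiased for the monomial of the tuple. So the reweighted estimate from each object is unbiased for $M_j$.

An entry of this estimate has at most $m^{3r}$ terms. Each has weight at most $m^{3r}$ and involves at most $3\ell$ pairs. The root mean square of the entry is therefore at most $B=m^{6r}K^{3\ell}$.

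Put $\Gamma=\max(m^{3r+13},1/\lambda,1/\Delta)$, and take $\varepsilon_0$ from Lemma B.1. There are at most $5D^3$ entries in total. By Chebyshev's inequality,

$$n=\lceil5mD^5B^2/\varepsilon_0^2\rceil$$

objects make all five Frobenius errors at most $\varepsilon_0/D$, with probability at least $1-1/m$.

**Decomposition.** On the event of Theorem 3.2, each $f_z$ and each difference $f_z-f_{z'}$ with $z\ne z'$ has norm at least $\eta$. There are at most $m^4$ such vectors. The inner product of any one of them with $\xi$ lies in $(-\Delta,\Delta)$ with probability at most $\Delta/\eta=m^{-5}$. Also $\|\xi\|\le D$ with probability at least $1-1/D$.

When $\|\xi\|\le D$, the five moments in Lemma B.1 have norm at most $D^{5/2}m^{3r}\le\Gamma$, and their errors are at most $\varepsilon_0$. So the lemma applies with probability at least $1-3/m$. The number of objects and the running time are

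$$\big(m^r(K/\sigma)^\ell/(\varepsilon w_{\min})\big)^{O(1)}. \tag{14}$$

**Parameters for (a).** Take $b=\lceil6\log m/\log\log m\rceil$ and $q=3b$. Then (2) is at least $(b/4)^{3b}(2b)^{-2b}=(b/256)^b\ge m^5$. Also $r\le\ell=O(\log m/\log\log m)$, which is below $c_0\log m$. Now (14) gives (a).

**Parameters for (b).** Take $\delta=g=1$, $q=\lfloor\tfrac12c_0\log m\rfloor$ and $b=\lceil C_1\sqrt{\log m}\rceil$. Choose the constant $C_1$ so large that $((b-1)^2/q)^q\ge m^6$. Since $(2b)^{2b}=m^{o(1)}$, the count (2) is at least $m^5$. Here $\ell=q+4b-1\le c_0\log m$ and $r=2b+1=O(\sqrt{\log m})$. Now (14) gives (b).

In both cases, the requirement $m_i\ge3r$ follows from the condition in Theorem 4.1. ∎

### D.2. Proof of Corollary 3.3

Run Algorithm 1 with $\varepsilon=1/4$ and round the entries. Shuffle the output templates, and relabel each uniformly at random. When recovery succeeds, the resulting list has exactly the law that the procedure expects, conditionally on the true templates and all objects. The two runs can therefore be coupled to agree with probability at least $1-3/m$. ∎

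### D.3. Proof of the upper bound in Corollary 4.2

Use the parameters for (b), with $k=1$, $\sigma=1$ and $\nu=2p(1-p)$. Put $t=3r$. By Theorem 3.2, the perturbed graph $A$ has $s_{\min}(F(A))\ge\eta$ with high probability.

Apply the unbiased estimator of Section D.1 to noiseless objects with $t$ points. It shows that the $t$-deck of any graph determines its five moments.

Let $A'$ be any graph with the same $t$-deck as $A$. Then $F(A')^TF(A')=F(A)^TF(A)$, so $s_{\min}(F(A'))\ge\eta$ as well. By the union bound in Section D.1, some $\xi$ meets the separation condition of Lemma B.1 for both graphs. Step II, run on their common exact moments, then returns a relabeling of $A$ that is also a relabeling of $A'$. ∎

## E. Proof of the Lower Bounds

Both bounds for random graphs use the following count. Partition the labeled graphs on $[m]$ into at most $\exp(m)$ classes. A possibly randomized guess that depends only on the class is isomorphic to a uniformly random graph with probability at most

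$$\exp(m)\,m!\,2^{-\binom m2}=o(1). \tag{15}$$

### E.1. Proof of Proposition 3.4

View a graph $A$ as a vector in $\mathbb R^{\binom m2}$, of norm at most $m$. Let $T_j(A)=E_\pi(\pi A)^{\otimes j}$. Let $\Lambda_A$ be the density of one object with respect to $N(0,\tau^2I)$. Gaussian integration gives $E[\Lambda_A\Lambda_{A'}]=E_{\pi,\pi'}\exp(\langle\pi A,\pi'A'\rangle/\tau^2)$. Hence

$$E(\Lambda_A-\Lambda_{A'})^2=\sum_{j\ge1}\frac{\|T_j(A)-T_j(A')\|_{\mathcal F}^2}{j!\,\tau^{2j}}.$$

The entries of $T_j(A)$ are normalized counts of injective homomorphisms into $A$ from graphs with at most $j$ edges. Suppose that $A$ and $A'$ agree on all such counts up to $L\ge1$ edges. Since $\|T_j(A)\|_{\mathcal F}\le m^j$, the laws of one object have total variation distance at most

$$\Big(\sum_{j>L}\frac{(m/\tau)^{2j}}{j!}\Big)^{1/2}\le(m/\tau)^L. \tag{16}$$

**Part 1.** Take $L=\lfloor\log m/(4\log\log m)\rfloor$. At most $(2L)^{2L}\le\sqrt m$ unlabeled graphs have between $1$ and $L$ edges and no isolated vertex. Each count lies in $\{0,\dots,m^{2L}\}$. So the counts define at most $\exp(m)$ classes.

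Replace the template by a fixed representative of its class. By (16), this changes the law of the collection by at most $n\tau^{-L/2}=o(1)$ in total variation. Now apply (15).

**Part 2.** Consider a connected graph with fewer than $m/2$ edges. Every homomorphism from it into either template lifts to the infinite path. Both homomorphism counts therefore equal $m$ times the number of rooted homomorphisms into that path.

Homomorphism counts multiply over components. Injective counts are linear combinations of homomorphism counts of quotients, which have no more edges. So (16) applies with $L=m/2-1$, and $n$ objects give total variation distance at most $nm^{-(m/2-1)}$. ∎

### E.2. Proof of the lower bound in Corollary 4.2

For $t\le\sqrt{\log_2m}$, there are at most $2^{t^2/2}\le\sqrt m$ graphs on $t$ vertices. Each occurs at most $m^t$ times in a deck. So there are at most $\exp(m)$ possible $t$-decks. By (15), only an $o(1)$ fraction of graphs are determined by theirs. ∎
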